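\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A Cubic Sample-Size Threshold for Correlation Matrices with an Approximately Sparse Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when sparsity in the logarithm of a large correlation matrix delivers the usual rate of estimation. The $n\times n$ matrix has eigenvalues bounded away from zero and infinity, and each row of its logarithm differs from a known target in approximately $s$ elements, in the capped-$\ell_1$ sense. With $T$ sub-Gaussian observations, a polynomial-time estimator attains the spectral-norm rate $s\sqrt{\log(nT)/T}$ once $T\gtrsim s^3\log^2(nT)$. The exponent three is sharp for Gaussian data when $n$ is at least a large power of $s$. For target zero and $T\le s^3$, the minimax error is at least of order $\min\{1,s^{5/2-\eta}/T\}$ for each fixed $\eta>0$. For some targets no estimator is consistent when $T\le s^{3-\eta}$. The lower bounds use the small elements that approximate sparsity permits.
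\end{abstract}

\noindent\textit{Keywords:} Correlation Matrix, Matrix Logarithm, Sparsity, Minimax Rates.

\noindent\textit{JEL Classification:} C13; C38; C55

\section{Introduction}

We study how many observations are needed to estimate a large correlation matrix, $C$, whose logarithm is approximately sparse. Archakov and Hansen (2021) showed that the below-diagonal elements of $\log C$, denoted $\gamma$, give an unrestricted parametrization of the non-singular correlation matrices. They suggested regularizing large matrices by imposing sparsity on $\gamma$. This is attractive because any set of elements can be shrunk to zero, or to any other target, without violating positive definiteness.

The natural benchmark comes from the two classical forms of sparsity. If $C$ or $C^{-1}$ is well conditioned and has approximately $s$ non-zero elements per row, then $T$ Gaussian observations yield a spectral-norm error of order $s\sqrt{\log n/T}$. A sample of size $s^2$ is therefore enough, up to logarithms, see Bickel and Levina (2008), Cai and Zhou (2012), and Ren et al.\ (2015). The logarithm lies between $C$ and $C^{-1}$ in the Box--Cox family, so one might expect the same result for $\gamma$.

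We show that the threshold for this rate is instead $s^3$. Throughout, the eigenvalues of $C$ are bounded away from zero and infinity, and sparsity is measured by the capped-$\ell_1$ condition used by Ren et al.\ (2015). We construct an estimator that attains the benchmark rate for every known target when $T\gtrsim s^3\log^2(nT)$. We then prove two lower bounds for Gaussian data, both for $n$ at least a large power of $s$. With target zero, every estimator misses the benchmark by a power of $s$ when $s^2\le T\le s^{3-\eta}$ and $n$ is polynomial in $s$, and none is consistent when $T\le s^{5/2-\eta}$. With the least favorable target, none is consistent when $T\le s^{3-\eta}$. The upper bound includes exact sparsity. The lower bounds are proved for approximate sparsity only.

Sparsity in the logarithm of a covariance matrix was studied by Battey (2017). Battey (2019) and Rybak et al.\ (2024) develop high-dimensional estimators on this and other scales. Zwiernik (2025) estimates linear models for $\log\Sigma$ by a convex program, with guarantees when the dimension of the model is small relative to $T$. A related problem arises for quantum Gaussian states, where Fanizza et al.\ (2024) obtain sample sizes logarithmic in $n$ for graphs of bounded degree. Sampling properties of the unregularized estimator of $\gamma$ are studied in Archakov and Hansen (2026a). We are not aware of a published result that identifies the sample size needed for the benchmark rate as a function of $s$.

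Section 2 explains where the exponent three comes from. Section 3 contains the estimator and the main results, Section 4 has auxiliary results, and Section 5 discusses the algorithm. Section 6 concludes, and the proofs are in the Appendix.

\section{Motivation}

The following argument is informal. Let $K$ be the adjacency matrix of a random $s$-regular graph on $m$ vertices, divided by $s$. One eigenvalue equals one, and the others are of order $s^{-1/2}$. Let $D_v$ be a diagonal matrix with unknown signs, $v$, and suppose that $\theta D_vKD_v$ is a block of $\log C$. The leading component of this block, $\theta vv'/m$, does not reveal $v$ when $m$ is much larger than $T$. The signs can nevertheless be learned, because they also appear in the remaining components. These are numerous, but their spectral norm is only of order $\theta/\sqrt s$. A perturbation of that size could cancel them.

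The logarithm supplies such perturbations. For $n=2$, the off-diagonal element of $\log C$ is of first order in the correlation, $\rho$, while the diagonal elements, $\frac12\log(1-\rho^2)$, are of second order. Similarly, a block of elements below the noise level can have spectral norm $s/\sqrt T$ and go undetected, and yet have an effect of order $s^2/T$ elsewhere in the matrix. Equating the two magnitudes suggests that a component of size
\[
\theta=\sqrt s\,(s/\sqrt T)^2=s^{5/2}/T
\]
can be concealed. This exceeds $s/\sqrt T$ precisely when $T<s^3$. If the concealed component can in turn conceal another one, we obtain the recursion $\theta\mapsto\sqrt s\,\theta^2$. Its fixed point, $s^{-1/2}$, is unstable, and it equals $s/\sqrt T$ when $T=s^3$.

Our estimator follows this recursion downwards, and our lower bounds follow it upwards. The main difficulty in the lower bounds is to make the cancellation exact, in a very large number of directions, while keeping the logarithm sparse.

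\section{Theoretical Framework and Main Results}

We write $\|A\|$, $\|A\|_F$, and $\|A\|_*$ for the spectral, Frobenius, and nuclear norms. The largest absolute element of $A$ is $|A|_\infty$, and the sum of the absolute elements is $|A|_1$. The derivative of a matrix function, $h$, at $A$ in the direction $X$ is $Dh(A)[X]$. We set
\[
G=\log C,\qquad \ell=\log(nT),\qquad \lambda=\sqrt{\ell/T},\qquad n,T\ge2.
\]

\begin{defn}[Approximate Sparsity]
For a symmetric target matrix, $G^0$, an integer $s\ge1$, and $M>1$, let $\mathcal C(s,G^0)$ be the set of $n\times n$ correlation matrices with eigenvalues in $[1/M,M]$ and
\begin{equation}\label{eq:capped}
\max_i\sum_{j\ne i}\min\bigl\{1,\,|G_{ij}-G^0_{ij}|/\lambda\bigr\}\le s.
\end{equation}
\end{defn}

An element above the noise level, $\lambda$, counts as one, and a smaller element counts in proportion to its size. The condition involves only $\gamma$. It holds in particular if each row of $G-G^0$ has at most $s$ non-zero off-diagonal elements. The leading case is $G^0=0$. Other targets could be a block correlation model, or the matrix that applied before a structural change.

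We observe independent and identically distributed vectors, $X_t=\mathrm{diag}(\sigma)Z_t$, $t=1,\ldots,T$, where $Z_t$ has mean zero and covariance matrix $C$. The standard deviations, $\sigma_i>0$, are unknown. The data are \emph{sub-Gaussian} if $\mathbb E\exp\{(u'Z_t)^2/\nu^2\}\le2$ for a constant $\nu$ and all unit vectors $u$.

\subsection{Main Theoretical Results}

\begin{thm}\label{thm:upper}
There is a constant $K=K(M,\nu)$ such that, for sub-Gaussian data, any known $G^0$, any $C\in\mathcal C(s,G^0)$, and $T\ge Ks^3\ell^2$, the estimator in Section \ref{sec:alg} satisfies
\[
\|\hat G-G\|+\|\hat C-C\|\le Ks\lambda
\]
with probability at least $1-1/(nT)$.
\end{thm}

The next result shows that the cubic sample size is needed for this rate, even when the target is zero. It applies to all estimators, regardless of computational cost.

\begin{thm}\label{thm:zero}
Fix $M>1$ and $0<\eta<\frac12$. There are $c,K>0$ such that, whenever $s\ge K$, $n\ge s^K$, and $T\le s^3$, every estimator based on $X_t\sim\mathrm{iid}\,N(0,C)$ satisfies
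\[
\sup_{C\in\mathcal C(s,0)}\Pr\Bigl(\|\hat C-C\|\ge c\min\{1,\,s^{5/2-\eta}/T\}\Bigr)\ge\tfrac12 .
\]
\end{thm}

For $T=s^t$ with $2\le t<3$, we can choose $\eta$ so that this bound exceeds $s/\sqrt T$ by a positive power of $s$. If $2<t<\frac52$ and $n$ is a large fixed power of $s$, then $s\lambda\to0$ while consistent estimation is impossible. With a general target, the impossibility extends to all $t<3$.

\begin{thm}\label{thm:target}
Fix $M>1$ and $0<\eta<\frac12$. There are $c,K>0$ such that, whenever $s\ge K$, $n\ge s^K$, and $T\le s^{3-\eta}$, there is a target, $G^0$, for which every estimator based on $X_t\sim\mathrm{iid}\,N(0,C)$ satisfies
\[
\sup_{C\in\mathcal C(s,G^0)}\Pr\bigl(\|\hat C-C\|\ge c\bigr)\ge\tfrac12 .
\]
\end{thm}

Both lower bounds also hold for $\|\hat G-G\|$. For $n$ a large power of $s$, Theorems \ref{thm:upper} and \ref{thm:target} show that the worst case over targets has an abrupt transition. The minimax error is bounded away from zero at $T=s^{3-\eta}$, and it is $O(s^{-1/2})$ at $T=Ks^3\ell^2$.

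\subsection{An Algorithm for Estimating $G$}\label{sec:alg}

The algorithm takes $s$, $M$, $\nu$, and $G^0$ as inputs. Let $\bar k=\lceil\log_2(nT)\rceil$ and, for $k=1,\ldots,\bar k$,
\[
\pi_k=\tfrac14\bigl(1/\bar k+2^{k-\bar k-1}\bigr),\qquad \varepsilon_k=a_1\lambda/\sqrt{\pi_k},\qquad \delta_k=a_2s\varepsilon_k,
\]
where the constants $a_1$ and $a_2$ depend only on $M$ and $\nu$. Use $\lfloor T/2\rfloor$ observations to estimate the variances, and standardize the other observations with these estimates. Divide the latter into disjoint batches of sizes $\lfloor\pi_kT\rfloor$, and let $S_k$ be the second-moment matrix of batch $k$.

For a symmetric matrix, $Y$, define $\mathcal S(Y)$ as follows. Visit the pairs $i\le j$ in decreasing order of $|Y_{ij}|$. Retain the positions $(i,j)$ and $(j,i)$ if rows $i$ and $j$ both have fewer than $2s$ retained positions. Set all other elements to zero.

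Start with $G_{(0)}=0$, write $C_{(k)}=e^{G_{(k)}}$, and compute
\begin{align}
Y_k&=G_{(k-1)}+D\log(C_{(k-1)})[S_k-C_{(k-1)}],\label{eq:newton}\\
\tilde G_k&=G^0+\mathcal S(Y_k-G^0),\label{eq:select}\\
G_{(k)}&=\underset{H=H',\ \|H\|\le\log(2M)}{\arg\min}\ \tr e^H-\tr(S_kH)+2M\delta_k\|H-\tilde G_k\|_*+\varepsilon_k|H-\tilde G_k|_1.\label{eq:convex}
\end{align}
It suffices to attain the minimum in (\ref{eq:convex}) to within $1/T$. We set $\hat G=G_{(\bar k)}$, and $\hat C$ is $e^{\hat G}$ rescaled to have unit diagonal.

\section{Auxiliary Results and Properties}

\subsection{Optimality above the Threshold}

The rate in Theorem \ref{thm:upper} cannot be improved. This follows from equicorrelation matrices with unknown signs.

\begin{prop}\label{prop:rate}
There are $c,n_0>0$, depending only on $M$, such that the following holds for Gaussian data. If $s\lambda\le1$ and $n\ge\max\{n_0,s^2\ell\}$, then every estimator has $\|\hat C-C\|\ge cs\lambda$ with probability at least $\frac12$ for some $C\in\mathcal C(s,0)$.
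\end{prop}

\subsection{Other Transformations of the Correlation Matrix}

\begin{prop}\label{prop:links}
Let $f$ be real analytic on $(0,\infty)$ with $f'>0$ and $f(1)=0$, and let $G=f(C)$ in (\ref{eq:capped}). Theorem \ref{thm:upper} holds for the corresponding version of the algorithm. Theorems \ref{thm:zero} and \ref{thm:target} hold if $f^{-1}$ is not a rational function. The constants also depend on $f$.
\end{prop}

This includes the Box--Cox transformations, $(C^\alpha-I)/\alpha$, of Archakov and Hansen (2026b), unless $1/\alpha$ is an integer. The classical cases, $\alpha=\pm1$, are among the exceptions.

\section{Properties of the Algorithm}

Step (\ref{eq:newton}) is a one-step correction, similar to that of Jankov\'a and van de Geer (2015) for precision matrices. Its error consists of small element-wise noise and a quadratic remainder. The next result describes how step (\ref{eq:select}) transforms this error.

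\begin{lem}\label{lem:select}
Let $Y=B+N+R_1+R_2$, where all matrices are symmetric and $B$ has at most $2s$ non-zero elements per row. Then $\mathcal S(Y)-B=E+F$, with $E$ and $F$ symmetric and
\[
\|E\|\le K\bigl(s|N|_\infty+\sqrt s\,\|R_1\|\bigr),\qquad \|F\|_*\le K\sqrt s\,\|R_2\|_*,\qquad |F|_1\le Ks\|R_2\|_*,
\]
where $K$ is an absolute constant.
\end{lem}

The first bound gives the recursion $\delta\mapsto K(s\varepsilon+\sqrt s\,\delta^2)$, which is useful only near the truth. Step (\ref{eq:convex}) makes the convergence global. It combines the loss function of Zwiernik (2025) with the two penalties used by Richard et al.\ (2012). We split the error into a part with spectral norm at most $\delta_k$ and a part with squared Frobenius norm $\Phi_k$. Each round multiplies $\Phi_k$ by a factor of order $s^{3/2}\varepsilon_k$, which is below $\frac12$ under the sample-size condition.

There are $O(\log(nT))$ rounds. Each requires a spectral decomposition, a sort, and a convex program over a spectral-norm ball. The estimator can therefore be computed in polynomial time.

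\section{Concluding Remarks}

We have shown that approximate sparsity in $\gamma$ supports estimation of a well-conditioned correlation matrix at the usual rate when $T$ exceeds $s^3$ by logarithmic factors. In sufficiently high dimensions the exponent cannot be reduced. Regularizing $\gamma$ thus has a higher worst-case cost in observations than regularizing $C$ or $C^{-1}$.

Three questions remain open. First, for target zero we have located the threshold for the rate $s\lambda$, but the exponent for mere consistency is only shown to lie in $[\frac52,3]$. Second, we have not proved the lower bounds under exact sparsity. Third, our constructions need $n\ge s^K$, where $K$ grows rapidly as $\eta\to0$, and we do not know the smallest dimension at which the phenomenon occurs.

\section*{References}
{\footnotesize\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Alon, N. and Roichman, Y. (1994), `Random Cayley graphs and expanders', \emph{Random Structures and Algorithms} 5.

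Archakov, I. and Hansen, P. R. (2021), `A new parametrization of correlation matrices', \emph{Econometrica} 89.

Archakov, I. and Hansen, P. R. (2026a), `The generalized Fisher transformation: Finite-sample properties and inference', arXiv:2606.13864.

Archakov, I. and Hansen, P. R. (2026b), `Box-Cox transformations of correlation matrices', arXiv:2611.09790.

Battey, H. (2017), `Eigen structure of a new class of covariance and inverse covariance matrices', \emph{Bernoulli} 23.

Battey, H. (2019), `On sparsity scales and covariance matrix transformations', \emph{Biometrika} 106.

Bickel, P. J. and Levina, E. (2008), `Covariance regularization by thresholding', \emph{Annals of Statistics} 36.

Cai, T. T. and Zhou, H. H. (2012), `Optimal rates of convergence for sparse covariance matrix estimation', \emph{Annals of Statistics} 40.

Fanizza, M., Rouz\'e, C. and Stilck Fran\c{c}a, D. (2024), `Efficient Hamiltonian, structure and trace distance learning of Gaussian states', arXiv:2411.03163.

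Feynman, R. P. (1985), `Quantum mechanical computers', \emph{Optics News} 11.

Jankov\'a, J. and van de Geer, S. (2015), `Confidence intervals for high-dimensional inverse covariance estimation', \emph{Electronic Journal of Statistics} 9.

Kempe, J., Kitaev, A. and Regev, O. (2006), `The complexity of the local Hamiltonian problem', \emph{SIAM Journal on Computing} 35.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015), `Asymptotic normality and optimalities in estimation of large Gaussian graphical models', \emph{Annals of Statistics} 43.

Richard, E., Savalle, P.-A. and Vayatis, N. (2012), `Estimation of simultaneously sparse and low rank matrices', \emph{Proceedings of ICML}.

Rybak, J., Battey, H. and Bharath, K. (2024), `Regression graphs and sparsity-inducing reparametrizations', arXiv:2402.09112.

Zwiernik, P. (2025), `Entropic covariance models', arXiv:2306.03590.

}

\appendix
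\section*{Appendix of Proofs}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{lem}{0}\renewcommand{\thelem}{A.\arabic{lem}}

We write $a\lesssim b$ if $a\le Kb$ for a constant that depends only on $M$, $\nu$, and $\eta$. The symbol $\oint$ denotes a contour integral in $z$, divided by $2\pi i$, around the relevant spectra.

\subsection*{The Upper Bound: Theorem \ref{thm:upper}}

Let $h$ be analytic near a fixed compact interval that contains the eigenvalues of the symmetric matrices $A$ and $B$. With $X=B-A$ and $R_A=(zI-A)^{-1}$, the resolvent identity gives
\begin{gather}
h(B)-h(A)=\oint h(z)R_AXR_B,\qquad Dh(A)[X]=\oint h(z)R_AXR_A,\label{eq:first}\\
h(B)-h(A)-Dh(A)[X]=\oint h(z)R_AXR_BXR_A.\label{eq:second}
\end{gather}
The resolvents are bounded on a fixed contour. So $h$ is Lipschitz in the spectral and Frobenius norms, with constants that do not depend on $n$.

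\begin{lem}\label{lem:rem}
If $X=E+F$, with $E,F$ symmetric, $\|E\|\le\delta$, and $\|F\|_F^2\le\Phi$, then (\ref{eq:second}) equals $R_1+R_2$, with $R_1,R_2$ symmetric, $\|R_1\|\lesssim\delta^2$, and $\|R_2\|_*\lesssim\Phi$.
\end{lem}
\begin{proof}
By the Hoffman--Wielandt inequality, the eigenvalues of $X$ satisfy $\sum_i(|x_i|-\delta)_+^2\le\Phi$. Write $X=X_1+X_2$, where $X_2$ retains the eigenvalues with $|x_i|>2\delta$. Then $\|X_1\|\le2\delta$, $\|X_2\|_F^2\le4\Phi$, and $\delta\|X_2\|_*\le2\Phi$. Let $R_1$ be the term of (\ref{eq:second}) with two factors $X_1$. The other terms have nuclear norm $\lesssim\delta\|X_2\|_*+\|X_2\|_F^2$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:select}.} Let $Z=Y-B$, and let $P$ be the union of the retained positions and the support of $B$. This set is symmetric, and its $i$-th row, $P_i$, has at most $4s$ positions. Assign each retained pair to one of its rows. Assign each discarded pair in the support of $B$ to a row that was full when the pair was visited.

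If $m$ discarded pairs are assigned to row $i$, then at least $m$ of its $2s$ retained positions lie outside the support of $B$. So we can match each such pair, $(i,j)$, to a distinct retained position, $(i,j^*)$, with $|Y_{ij}|\le|Y_{ij^*}|=|Z_{ij^*}|$. Hence $|B_{ij}|\le|Z_{ij}|+|Z_{ij^*}|$. It follows that $\mathcal S(Y)-B=A+A'$, where $A$ is supported on $P$ and $|A_{ij}|\le|Z_{ij}|+|Z_{ij^*}|$, with the second term absent for retained pairs.

Split each element of $A$ in proportion to the contributions of $N$, $R_1$, and $R_2$ to this bound, so that $A=A_N+A_1+A_2$. The Euclidean norm of row $i$ of each part is at most twice that of row $i$ of $N$, $R_1$, or $R_2$, restricted to $P_i$.

A matrix supported on $P$ with row norms at most $\rho$ has spectral norm at most $2\sqrt s\rho$, because $\sum_i\|x_{P_i}\|^2\le4s\|x\|^2$. This gives the bound for $E=A_N+A_1+A_N'+A_1'$. For a unit vector $x$ we also have $\sum_i|x_i|\,\|x_{P_i}\|\le2\sqrt s$. Applying this to the eigenvectors of $R_2$ shows that the row norms of $A_2$ sum to at most $4\sqrt s\|R_2\|_*$. This sum bounds both $\|A_2\|_*$ and $|A_2|_1/(2\sqrt s)$. Take $F=A_2+A_2'$. $\square$

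\medskip
\noindent\textbf{Proof of Theorem \ref{thm:upper}.} Write $S_k=U\hat S_kU$, where $\hat S_k$ is the batch average of $Z_tZ_t'$ and $U=\mathrm{diag}(\sigma_i/\hat\sigma_i)$. Bernstein's inequality gives $\|U-I\|\lesssim\lambda$, and hence $\|UCU-C\|\lesssim\lambda$, with probability at least $1-1/(2nT)$. Condition on $U$ and on the earlier batches. By (\ref{eq:first}), each element of $U(\hat S_k-C)U$, and of its image under $D\log(C_{(k-1)})$, is a centered average of terms $Z_t'WZ_t$ with $\|W\|_*\lesssim1$. These terms have bounded sub-exponential norms. So for $a_1$ large enough, Bernstein's inequality and a union bound give
\begin{equation}\label{eq:noise}
|S_k-C|_\infty\le\varepsilon_k,\qquad |D\log(C_{(k-1)})[S_k-C]|_\infty\le\varepsilon_k,\qquad k=1,\ldots,\bar k,
\end{equation}
with probability at least $1-1/(nT)$. We work on this event.

Set $\delta_0=\delta_1$. We have $\delta_{k-1}^2\le2\delta_k^2$ and $\lambda\le\varepsilon_k\lesssim\ell/\sqrt T$. So $s^{3/2}\varepsilon_k$ is below any given constant if $K$ is large. We construct matrices $H_k$ with $\|H_k-G\|\le\delta_k$, and bound $\Phi_k=\|G_{(k)}-H_k\|_F^2$. Start with $H_0=G$, so that $\Phi_0\lesssim n$.

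By (\ref{eq:capped}), $G-G^0=B+B_0$, where $B$ has at most $2s$ non-zero elements per row, $|B_0|_\infty\le\lambda$, and $\|B_0\|\le s\lambda$. Next, $C-C_{(k-1)}$ is the sum of $C-e^{H_{k-1}}$, with spectral norm $\lesssim\delta_{k-1}$, and a matrix with squared Frobenius norm $\lesssim\Phi_{k-1}$. Lemma \ref{lem:rem} and (\ref{eq:noise}) give
\[
Y_k-G^0=B+N+R_1+R_2,\qquad |N|_\infty\le2\varepsilon_k,\quad\|R_1\|\lesssim\delta_k^2,\quad\|R_2\|_*\lesssim\Phi_{k-1}.
\]
By Lemma \ref{lem:select}, with $B_0$ absorbed in $E$, we have $\tilde G_k=G+E+F$, where
\[
\|E\|\le K_1(s\varepsilon_k+\sqrt s\,\delta_k^2),\qquad\|F\|_*\lesssim\sqrt s\,\Phi_{k-1},\qquad|F|_1\lesssim s\Phi_{k-1},
\]
and $K_1$ does not depend on $a_2$. Take $a_2=2K_1$. For large $K$ we then have $\|E\|\le\delta_k\le\log2$, so $H_k=G+E$ is feasible in (\ref{eq:convex}).

Write the objective as $\varphi(H)+p(H-\tilde G_k)$, where $p=2M\delta_k\|\cdot\|_*+\varepsilon_k|\cdot|_1$ is a norm. The function $\varphi$ is strongly convex with modulus $1/(2M)$ on the feasible set. Its gradient at $H_k$ is $(e^{H_k}-C)+(C-S_k)$, and $\|e^{H_k}-C\|\le2M\delta_k$. So the inner product of the gradient with any $X$ is at most $p(X)$ in absolute value. Comparing the objective at $G_{(k)}$ and $H_k$ gives
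\[
\frac{\Phi_k}{4M}\le p(G_{(k)}-H_k)-p(G_{(k)}-\tilde G_k)+p(F)+\frac1T\le2p(F)+\frac1T .
\]
Since $p(F)\lesssim s^{3/2}\varepsilon_k\Phi_{k-1}$, we obtain $\Phi_k\le\frac12\Phi_{k-1}+4M/T$. Hence $\Phi_{\bar k}\lesssim1/T$. Because $\pi_{\bar k}\ge\frac18$, we have $\|\hat G-G\|\le\delta_{\bar k}+\Phi_{\bar k}^{1/2}\lesssim s\lambda$. The same bound holds for $e^{\hat G}-C$. The diagonal elements of $e^{\hat G}$ are then $1+O(s\lambda)$, so rescaling preserves it. $\square$

\subsection*{Preliminaries for the Lower Bounds}

Limits are taken as $s\to\infty$. Fix $0<\tau\le\frac1{100}$ with $e^{5\tau}\le2-1/M$. All contours below are the circle $|z|=6\tau$. Let $P_\Sigma$ be the distribution of $T$ independent draws from $N(0,\Sigma)$, and write $\bar w=w/\sqrt m$ for $w\in\{\pm1\}^m$. To \emph{link} two sets of variables by a matrix means to put that matrix, and its transpose, in the corresponding off-diagonal blocks.

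The first lemma shows that a direction with random signs cannot be detected. It uses the chi-square calculation for Gaussian mixtures, as in Cai and Zhou (2012).

\begin{lem}\label{lem:hide}
Let $\Sigma_0=\Sigma_1\oplus(\Sigma_2\otimes I_m)$ be positive definite, with $\Sigma_2$ of dimension $\rho$. Let $\Sigma_w=\Sigma_0+E_wBE_w'$, where $E_w=I\oplus(I_\rho\otimes\bar w)$, $B$ is symmetric with zero leading block, and $\|\Sigma_0^{-1}\|\|B\|\le\frac12$. If $w$ is uniform on $\{\pm1\}^m$ and $T\rho/\sqrt m\to0$, then the total variation distance between $\mathbb E_wP_{\Sigma_w}$ and $P_{\Sigma_0}$ tends to zero.
\end{lem}
\begin{proof}
We have $\Sigma_0^{-1/2}\Sigma_w\Sigma_0^{-1/2}=I+E_wAE_w'$, where $A$ has zero leading block and $\|A\|\le\frac12$. For an independent copy $\tilde w$, let $t=w'\tilde w/m$ and $D_t=E_w'E_{\tilde w}=I\oplus tI_\rho$. A Gaussian integral gives
\[
1+\chi^2=\mathbb E\det\bigl(I-(AD_t)^2\bigr)^{-T/2}.
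\]
Since $(AD_0)^2=0$, the matrix $(AD_t)^2$ has nuclear norm at most $\rho|t|/2$. Its spectral norm is at most $\frac14$. The power series for the log-determinant then gives $1+\chi^2\le\mathbb Ee^{T\rho|t|/2}$, which tends to one because $\sqrt m\,t$ is sub-Gaussian.
\end{proof}

The second lemma converts covariance matrices to correlation matrices and applies Fano's inequality.

\begin{lem}\label{lem:fano}
Let $\|G\|\le5\tau$ and $G_{v,w}=DGD$, where $D$ is a diagonal sign matrix indexed by $v\in\{\pm1\}^m$ and a random $w$. Suppose that $T=o(m)$ and that:

$(i)$ uniformly in $v$, the total variation distance between $\mathbb E_wP_{\exp G_{v,w}}$ and $P_{\Sigma_v}$ tends to zero, where $\|\Sigma_v-I\|\le\frac12$ and $\|\Sigma_v-\Sigma_{\tilde v}\|_F\lesssim1$;

$(ii)$ $\|G_{v,w}-G_{\tilde v,\tilde w}\|\ge\theta/2$ whenever $|v'\tilde v|\le m/2$.

\noindent Then there is a diagonal matrix, $\Lambda$, such that
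\begin{equation}\label{eq:double}
\log C_{v,w}=\frac12\begin{pmatrix}G_{v,w}+\Lambda&G_{v,w}-\Lambda\\G_{v,w}-\Lambda&G_{v,w}+\Lambda\end{pmatrix}
\end{equation}
defines correlation matrices with eigenvalues in $[1/M,M]$. For every estimator of $C$ or $\log C$, the spectral-norm error is at least $c\theta$, with probability $1-o(1)$, at one of these matrices.
\end{lem}
\begin{proof}
The diagonal part, $\Delta$, of $e^{G_{v,w}}$ does not depend on the signs. Let $\Lambda=\log(2I-\Delta)$. Then $C_{v,w}$ is obtained from $e^{G_{v,w}}\oplus(2I-\Delta)$ by taking normalized sums and differences of paired variables. Its diagonal elements equal one, and the choice of $\tau$ gives the eigenvalue bounds. The added variables carry no information about $(v,w)$.

By Hoeffding's inequality and greedy selection, there are at least $\frac12e^{m/8}$ sign vectors with pairwise $|v'\tilde v|\le m/2$. The Kullback--Leibler divergences between the $P_{\Sigma_v}$ are $O(T)=o(m)$. By Fano's inequality and $(i)$, a vector drawn uniformly from this set is identified with probability $o(1)$. By $(ii)$ and the Lipschitz property of the logarithm, an estimator with error below $c\theta$ would identify it.
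\end{proof}

Larger values of $n$ are reached by adding independent variables. We verify (\ref{eq:capped}) with $T^{-1/2}$ in place of $\lambda$. So a construction for one value of $T$ also applies to all smaller values.

\subsection*{The Lower Bound for Target Zero: Theorem \ref{thm:zero}}

We cancel the effect of a perturbation with a weak link to auxiliary variables, which we call a \emph{bath}. Second-order effects of weak links are used similarly in the gadgets of Kempe et al.\ (2006). Here the cancellation has to be exact.

Let $J_k$ be $\tau$ times the adjacency matrix of a path with $k\ge2$ vertices, and let $e$ be its last unit vector. Let $H(y)$ be $J_8$ extended by $L$ vertices. The $i$-th of these has diagonal element $\mu_i$ and is linked to the last vertex of $J_8$ by $\sqrt{y_i}$. With $h$ the first unit vector, let $F(\beta,\alpha,y)$ be the leading $k\times k$ block of the exponential of
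\begin{equation}\label{eq:path}
\begin{pmatrix}J_k+\beta I&\alpha eh'\\\alpha he'&H(y)\end{pmatrix}.
\end{equation}

\begin{lem}\label{lem:cancel}
For each $k$ there are $L$, $\mu\in(-\tau,\tau)^L$, $y^\circ$, and $c>0$ with the following property. If $0<\alpha\le c$ and $|\beta|\le c\alpha^2$, then $F(\beta,\alpha,y)=F(0,\alpha,y^\circ)$ for some $y$. Both $y$ and $y^\circ$ have positive elements that sum to at most $\tau^2$.
\end{lem}
\begin{proof}
Let $\mathcal L$ be the space of symmetric $k\times k$ matrices $X$ for which the leading $(k-1)\times(k-1)$ block of $XJ_k-J_kX$ is zero. The matrix (\ref{eq:path}) commutes with its exponential, and only the last vertex of the path is linked to the bath. Hence $F(\beta,\alpha,y)\in\mathcal L$ for all $(\beta,\alpha,y)$. Since $J_{k-1}$ has simple eigenvalues, an element of $\mathcal L$ is determined by its last column and by the diagonal of its leading block in the eigenbasis of $J_{k-1}$. So $\dim\mathcal L\le2k-1$.

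Let $b$ be the last unit vector for $J_8$. By Schur complements,
\[
F=\oint e^z\bigl((z-\beta)I-J_k-\alpha^2m_y(z)ee'\bigr)^{-1},\qquad m_y(z)=h'\Bigl(zI-J_8-bb'\sum_i\frac{y_i}{z-\mu_i}\Bigr)^{-1}h .
\]
With $t=\alpha^2$ and $\beta=t\rho$, the function $\Psi(\rho,t,y)=(F-e^{J_k})/t$ extends analytically to a neighborhood of zero and takes values in $\mathcal L$. Its derivative with respect to $y_i$ at zero is $N(\mu_i)$, where
\[
N(\mu)=\oint\frac{e^z\psi(z)^2}{z-\mu}\,R(z)ee'R(z),\qquad R(z)=(zI-J_k)^{-1},
\]
and $\psi(z)=h'(zI-J_8)^{-1}b$ is a non-zero rational function.

Suppose that a symmetric $S$ is orthogonal to $N(\mu)$ for all $\mu\in(-\tau,\tau)$, and let $r(z)=e'R(z)SR(z)e$. The residue at $z=\mu$ is $e^\mu\psi(\mu)^2r(\mu)$, and the other residues are rational functions of $\mu$. Because the exponential is not rational, $r=0$. So the span of the $N(\mu)$ contains all the matrices $R(z)ee'R(z)$.

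The elements of $\det(zI-J_k)R(z)e$ are polynomials of degrees $0,\ldots,k-1$. Their pairwise products span the polynomials of degree at most $2k-2$. Thus the matrices $R(z)ee'R(z)$ span a space of dimension $2k-1$, and the $N(\mu)$ span $\mathcal L$. Choose $\mu_1,\ldots,\mu_L$ so that the $N(\mu_i)$ form a basis. Then $\partial\Psi/\partial y$ is invertible at $(0,0,y^\circ)$ for a small $y^\circ$ with positive elements. The implicit function theorem solves $\Psi(\rho,t,y)=\Psi(0,t,y^\circ)$ for all small $(\rho,t)$, with $y$ near $y^\circ$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:zero}.} We may assume $T\ge s^{5/2-\eta}$. Set
\[
\theta=\tau s^{5/2-\eta}/T,\qquad\alpha=s/(10\sqrt T),\qquad r=\lceil s^\eta\rceil,\qquad q=\lfloor s/(10r)\rfloor,\qquad N=\lceil2/\eta\rceil.
\]
A weak link has small row sums if it joins two vectors that are spread evenly over equally many variables. We reach such vectors through sparse links by applying the fast Walsh--Hadamard transform one step at a time, in the manner of Feynman's (1985) clock construction.

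\medskip\noindent\emph{Step 1: Index sets.} Let $\mathbb D$ be a vector space over $\mathbb F_2$ with $d\in[\sqrt s,2\sqrt s)$ elements, and let $\mathcal I=\mathbb D^7$ and $m=|\mathcal I|$. Then $T=o(m)$. Let $\mathcal X_0=\{\emptyset\}$. For $j=1,\ldots,N+1$, let $\Gamma_j=\mathbb D^{k_j}$, where the constant $k_j$ is so large that
\begin{equation}\label{eq:sizes}
|\Gamma_j|\ge(s^4m|\mathcal X_{j-1}|)^2,\qquad\text{and let }\ \mathcal X_j=\mathcal X_{j-1}\times(\Gamma_j\setminus\{0\}).
\end{equation}
All these sets have size polynomial in $s$. On $\R^{\mathbb D^k}$, let $W_l$ be the orthogonal Walsh--Hadamard transform of the $l$-th factor. It has $d$ non-zero elements per row. Let $U_l=W_l\cdots W_1$ and $U_0=I$. Then $U_ke_0=u$, the constant unit vector.

\medskip\noindent\emph{Step 2: Random generators.} As in Alon and Roichman (1994), draw $c_a\in\mathcal I$ and $g_{jab}\in\Gamma_j$ independently and uniformly, for $a\le q$, $b\le r$, and $j\le N$. For $x=(\xi_1,\ldots,\xi_j)\in\mathcal X_j$, $j\le N$, and a character $\chi$ of $\mathcal I$, define
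\[
\kappa_{ja}(\xi)=\frac1r\sum_{b=1}^r(-1)^{\xi\cdot g_{jab}},\qquad t_a(x)=\frac\theta q\prod_{i=1}^j\kappa_{ia}(\xi_i),\qquad\beta(x,\chi)=\sum_{a=1}^qt_a(x)\chi(c_a).
\]
Then $\beta(\emptyset,1)=\theta$, and every other $\beta(x,\chi)$ is a sum of independent centered terms bounded by $\theta/q$. By Hoeffding's inequality and a union bound, we can fix the draws so that
\begin{equation}\label{eq:bulk}
|\kappa_{ja}(\xi)|\lesssim\sqrt{\log s/r},\qquad|\beta(x,\chi)|\lesssim\theta\sqrt{\log s/q}=o(\alpha^2),
\end{equation}
for all $\xi\ne0$ and all $(x,\chi)\ne(\emptyset,1)$. We also set $\kappa_{N+1,a}(\xi)=1_{\{\xi=0\}}$.

\medskip\noindent\emph{Step 3: The matrix $G$.} For each $j\le N+1$ and $x\in\mathcal X_{j-1}$ we introduce a chain and $|\Gamma_j|$ baths. Elements not specified below are zero.

$(a)$ Chain $x$ has levels $l=0,\ldots,k_j$, each indexed by $\mathcal I\times\Gamma_j$. Levels $l-1$ and $l$ are linked by $\tau I\otimes W_l$. With $\Pi_c$ the translation by $c$ on $\R^{\mathcal I}$, the diagonal block at level $l$ is
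\begin{equation}\label{eq:shift}
\sum_{a=1}^qt_a(x)\,\Pi_{c_a}\otimes U_l\,\mathrm{diag}(\kappa_{ja})\,U_l'.
\end{equation}

$(b)$ For $j\le N$ and $\xi\ne0$, variable $(i,\xi)$ at level 0 of chain $x$ is linked by $\tau$ to variable $(i,0)$ at level 0 of chain $(x,\xi)$.

$(c)$ The baths of $x$ are identical. Each has levels $0,\ldots,7$, indexed by $\mathcal I$ and linked by $\tau W_l$. The product $W_7\cdots W_1$ maps the normalized character $\chi$ to a coordinate vector. To that coordinate at level 7 we attach the $L$ extra vertices of Lemma \ref{lem:cancel}, with parameters $y(x,\chi)$ chosen in Step 5.

$(d)$ The last level of chain $x$ is linked to level 0 of its baths by $\alpha I\otimes uu'$.

Multiply all chain variables with index $i\in\mathcal I$ by the sign $v_i$. For $x\in\mathcal X_{j-1}$, multiply all variables in bath $g\in\Gamma_j$ by the sign $w_j(g)$. This defines $G_{v,w}$. The vectors $w_j$ are independent and uniform.

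\medskip\noindent\emph{Step 4: Sparsity.} Conjugation by $U_l$ turns the diagonal matrix of a character into a signed permutation matrix. So (\ref{eq:shift}) has at most $qr\le s/10$ non-zero elements per row when $j\le N$. When $j=N+1$, the matrix $U_le_0e_0'U_l'$ has absolute row sums at most one. By (\ref{eq:bulk}), those of (\ref{eq:shift}) are then $\lesssim(\log s/r)^{N/2}=o(s/\sqrt T)$. The link in $(d)$ has absolute row sums $\alpha$, and contributes at most $s/10$ to (\ref{eq:capped}). There are $O(\sqrt s)$ other elements per row. So (\ref{eq:double}) satisfies (\ref{eq:capped}) with $G^0=0$ for large $s$.

\medskip\noindent\emph{Step 5: Invariant subspaces.} Fix $x\in\mathcal X_{j-1}$ and a character $\chi$, normalized to unit length. Consider the vectors $D_v\chi\otimes U_le_0$ at the levels of chain $x$. If $x=(x',\xi)$, add the vectors $D_v\chi\otimes U_le_\xi$ at the levels of chain $x'$. By $(a)$ and $(b)$ these form a path, whose length depends only on $j$. The blocks (\ref{eq:shift}) multiply each of them by $\beta(x,\chi)$, because $\kappa_{ja}(0)=1$ and $t_a(x')\kappa_{j-1,a}(\xi)=t_a(x)$. The last vector of the path is linked to $\chi\otimes\bar w_j$ in the baths. We obtain an invariant subspace on which $G_{v,w}$ equals (\ref{eq:path}), with $\beta=\beta(x,\chi)$ and $y=y(x,\chi)$.

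The remaining directions are of two kinds. Bath directions orthogonal to $w_j$ carry copies of $H(y(x,\chi))$. The directions with $\xi\ne0$ in chains with $j=N+1$ carry plain paths. In particular, $\|G\|\le5\tau$ for large $s$.

Let $y(\emptyset,1)=y^\circ$. For all other $(x,\chi)$, choose $y(x,\chi)$ by Lemma \ref{lem:cancel}, which applies by (\ref{eq:bulk}) and because $\alpha\to0$. For given $x$, the path block of $e^{G_{v,w}}$ is then the same for all $\chi$, except at $(\emptyset,1)$. Since $\sum_\chi D_v\chi\chi'D_v=I$, the covariance matrix of the chain variables is a fixed matrix plus a term $B\otimes\bar v\bar v'$ of bounded rank and norm.

\medskip\noindent\emph{Step 6: Conclusion.} Let $\Sigma_v$ be the direct sum of this covariance matrix and the exponentials of the isolated baths. Then $\|\Sigma_v-\Sigma_{\tilde v}\|_F\lesssim1$. For given $v$, the paths and baths with $x\in\mathcal X_{j-1}$ form an independent group for each $j$. On this group, $e^{G_{v,w}}$ and $\Sigma_v$ are related as in Lemma \ref{lem:hide}, with signs $w_j$, dimension $\rho\lesssim m|\mathcal X_{j-1}|$, and a perturbation of norm $O(\alpha)$. By (\ref{eq:sizes}), condition $(i)$ of Lemma \ref{lem:fano} holds.

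On the variables $(i,0)$ at level 0 of chain $\emptyset$, the block of $G_{v,w}$ is $\theta\bar v\bar v'$ plus a matrix of norm $o(\theta)$, by (\ref{eq:bulk}). The projections onto $v$ and $\tilde v$ differ by at least $\frac34$ in norm when $|v'\tilde v|\le m/2$. So condition $(ii)$ holds. The total dimension is polynomial in $s$, and the theorem follows. $\square$

\subsection*{The Lower Bound for a General Target: Theorem \ref{thm:target}}

A general target may contain dense links, which lets us repeat the cancellation. We need a matrix version of Lemma \ref{lem:cancel}.

For $\mu\in\R^L$ and positive definite $p\times p$ matrices $Y=(Y_1,\ldots,Y_L)$, a \emph{cell} is the matrix $H(Y)$ on $\R^p\oplus\R^{pL}$, its \emph{root} and its \emph{bath}, defined as follows. The root block is zero, the $i$-th bath block is $\mu_iI$, and the two are linked by $Y_i^{1/2}$. A \emph{baseline}, $Y^\circ$, has $Y_i^\circ=y^\circ I$ for all $i$. So $H(Y^\circ)$ consists of $p$ separate copies of one scalar cell. We call $Y$ \emph{admissible} if $e^{H(Y)}$ and $e^{H(Y^\circ)}$ have the same root block.

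Let $V(\beta,Y)$ consist of a left cell, $H(Y^\circ)$, and a right cell, $H(Y)$, with roots linked by $\beta I$. Link its $\hat p=2pL$ bath coordinates by $\alpha I$ to the root of a further cell, $\hat H(\hat Y)$. To each bath coordinate of $\hat H$ attach, by a link of size $\hat\alpha$, a separate copy of one symmetric matrix of norm at most $4\tau$. Let $F(\beta,Y,\hat Y)$ be the block of the exponential of the whole matrix that corresponds to $V$.

\begin{lem}\label{lem:cell}
Given $p$, $\mu$, and $Y^\circ$, there are $\hat\mu$ and a baseline, $\hat Y^\circ$, with $\|\hat H(\hat Y^\circ)\|<2\tau$ and the following property. Suppose that $\alpha,\hat\alpha\to0$, $\beta=o(\alpha^2)$, and $Y\to Y^\circ$ is admissible. Then eventually there is an admissible $\hat Y\to\hat Y^\circ$ such that
\[
F(\beta,Y,\hat Y)=C^{\mathrm L}\oplus C^{\mathrm R}.
\]
Here $C^{\mathrm R}$ does not depend on $\beta$, and $C^{\mathrm L}$ consists of $p$ separate copies of a matrix that depends on neither $\beta$ nor $Y$.
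\end{lem}
\begin{proof}
Use the subscript 1 for the two roots and 2 for the two baths of $V$. Let $\mathcal L(V)$ be the space of symmetric $X$ with $(XV-VX)_{11}=0$. As before, $F$ and $e^V$ belong to $\mathcal L(V)$. Let $V^\circ=V(0,Y^\circ)$ and $B=V^\circ_{21}$, which has full column rank. Then $X\in\mathcal L(V^\circ)$ if and only if $B'X_{21}$ is symmetric. The defining constraints have full rank at $V^\circ$. So the orthogonal projection, $P$, onto $\mathcal L(V^\circ)$ is injective on $\mathcal L(V)$ for $V$ near $V^\circ$.

With $E$ the embedding of the bath coordinates,
\[
F=\oint e^z\bigl(zI-V-\alpha^2Em(z)E'\bigr)^{-1},\qquad m(z)=\Bigl(zI-\sum_i\frac{\hat Y_i}{z-\hat\mu_i-\sigma(z)}\Bigr)^{-1},
\]
where the scalar $\sigma(z)=O(\hat\alpha^2)$ accounts for the attached copies. Let $R=(zI-V^\circ)^{-1}$ and consider, for $\sigma=0$, the mapping
\begin{equation}\label{eq:limit}
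\hat Y\mapsto\Bigl(\oint e^zREm(z)E'R,\ \oint e^zm(z)\Bigr).
\end{equation}
Its first component is the derivative of $F$ with respect to $\alpha^2$, and lies in $\mathcal L(V^\circ)$. Its second component is the root block of $e^{\hat H(\hat Y)}$. At $\hat Y=0$, the derivative of $m$ in a direction $Z$ of $\hat Y_i$ is $z^{-2}(z-\hat\mu_i)^{-1}Z$.

Suppose that a pair of symmetric matrices, $(S,S_0)$, is orthogonal to the resulting derivatives of (\ref{eq:limit}) for all $Z$ and all $\hat\mu_i\in(-\tau,\tau)$. The residue argument of Lemma \ref{lem:cancel} gives $E'RSRE+S_0=0$ for all $z$. Letting $z\to\infty$ shows that $S_0=0$. The root rows of $RE$ equal $B'/z$ times its bath rows, which form an invertible matrix for large $z$. Hence
\[
z^{-2}BS_{11}B'+z^{-1}(BS_{12}+S_{21}B')+S_{22}=0 .
\]
So $S_{11}=0$, $S_{22}=0$, and $S_{12}=\Omega B'$ with $\Omega$ antisymmetric. Such an $S$ is orthogonal to $\mathcal L(V^\circ)$. We can therefore choose finitely many $\hat\mu_i$ so that the derivative of (\ref{eq:limit}) at zero maps onto the product of $\mathcal L(V^\circ)$ and the symmetric $\hat p\times\hat p$ matrices. It remains onto at a small baseline, $\hat Y^\circ$.

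The matrix $F(0,Y,\hat Y^\circ)$ is block diagonal, and its left block has the form required of $C^{\mathrm L}$. By admissibility, its two root blocks differ by $O(\alpha^2\|Y-Y^\circ\|)=o(\alpha^2)$. Replace the right root block by the left one, and call the result $C^*=C^{\mathrm L}\oplus C^{\mathrm R}$. The constraints for $\beta=0$ do not involve $C^*_{11}$, and $C^*_{11}$ commutes with the exchange of the two roots. So $C^*\in\mathcal L(V(\beta,Y))$ for every $\beta$.

Now consider the equation $\alpha^{-2}P(F(\beta,Y,\hat Y)-C^*)=0$, together with admissibility of $\hat Y$. At $\hat Y^\circ$ the residual is $o(1)$. The derivative with respect to $\hat Y$ converges to that of (\ref{eq:limit}), uniformly near $\hat Y^\circ$. Restrict $\hat Y-\hat Y^\circ$ to a subspace on which the limiting derivative is invertible. The inverse function theorem gives a solution with $\hat Y\to\hat Y^\circ$. Since $F-C^*\in\mathcal L(V)$, injectivity of $P$ gives $F=C^*$.
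\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:target}.} Take $T=\lfloor s^{3-\eta}\rfloor$ and $N$ with $2^{1-N}<\eta$. Set
\[
\theta_1=\tau,\qquad\theta_{j+1}^2=\theta_js^{-1/2}\log s .
\]
Then $\theta_j=s^{-(1-2^{1-j})/2+o(1)}$, so that $\theta_j\to0$ for $j\ge2$ and $\theta_N\le s/(10\sqrt T)$ for large $s$.

\medskip\noindent\emph{Step 1: Index sets.} Let $\mathcal I_1,\ldots,\mathcal I_N$ be vector spaces over $\mathbb F_2$, with sizes $m_j$ that are polynomial in $s$ and satisfy $m_j\ge(s^4m_1\cdots m_{j-1})^2$. Let $u_j$ be the constant unit vector on $\mathcal I_j$. For $j<N$, let $K_j$ be an average of $\lfloor s/10\rfloor$ translations whose eigenvalues at the non-trivial characters satisfy $|\kappa_j(\chi_j)|\lesssim\sqrt{\log s/s}$. Random translations have this property, as in (\ref{eq:bulk}). Let $K_N=u_Nu_N'$. Start from a scalar cell, $H_1$, with $L=1$, $\mu=0$, and $Y_1^\circ=\tau^2$. Apply Lemma \ref{lem:cell} repeatedly to obtain cells $H_2,\ldots,H_N$, with root dimensions $p_j$ and baselines $Y_j^\circ$.

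\medskip\noindent\emph{Step 2: The target.} Stage $j$ has left and right root variables, each indexed by $\{1,\ldots,p_j\}\times\mathcal I_1\times\cdots\times\mathcal I_j$. For $j<N$, its left and right baths together are identified with the subspace
\[
\R^{p_{j+1}}\otimes\R^{\mathcal I_1\times\cdots\times\mathcal I_j}\otimes u_{j+1}
\]
of the left roots of stage $j+1$. The baths of stage $N$ are additional variables. We decompose stage $j$ by the characters $\chi=(\chi_1,\ldots,\chi_j)$, and let $G^0$ be the direct sum of the following blocks, with zeros elsewhere.

$(a)$ The right cell is $H_j(Y_j(\chi_1,\ldots,\chi_{j-1}))$, with $Y_j$ chosen in Step 4.

$(b)$ The left cell is $H_j(Y_j^\circ)$ if $\chi_j\ne1$. If $\chi_j=1$, we keep only its bath blocks.

Let $G=G^0+\Delta$, where $\Delta$ links the left and right roots of stage $j$ by $\theta_jI\otimes K_j$.

\medskip\noindent\emph{Step 3: Signs.} A right root variable of stage $j$ with last index $i_j$ receives the sign $w_j(i_j)$. The left roots of stage 1 receive $+1$. Every bath coordinate receives the sign of the corresponding root coordinate. For $j<N$ this defines the signs of the left roots of stage $j+1$, which we take to be constant in $i_{j+1}$.

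The resulting sign matrix, $D$, commutes with $G^0$. Indeed, the right cells act as the identity on $\R^{\mathcal I_j}$, and the left cells act as the identity on all indices on which their signs depend. Hence $DGD=G^0+D\Delta D$. Each row of $D\Delta D$ has at most $s/10$ non-zero elements or absolute sum $\theta_N$. So (\ref{eq:double}) satisfies (\ref{eq:capped}), where the target is (\ref{eq:double}) with $G^0$ in place of $G_{v,w}$. We set $v=w_1$, and let $w_2,\ldots,w_N$ be independent and uniform.

\medskip\noindent\emph{Step 4: Cancellation.} Let $Y_1=Y_1^\circ$, and let $Y_{j+1}(\chi)=Y_{j+1}^\circ$ if $\chi_j=1$. Suppose next that $j<N$ and $\chi_j\ne1$. The two cells at $\chi$ form $V(\beta,Y_j)$, with $\beta=\theta_j\kappa_j(\chi_j)=o(\theta_{j+1}^2)$. Their baths are linked by $\theta_{j+1}I$ to the right root of stage $j+1$ at $(\chi,1)$. All later cells in this component are at their baselines, so they attach identical, separate trees to the bath coordinates of stage $j+1$. This is the setting of Lemma \ref{lem:cell}, with $\alpha=\theta_{j+1}$ and $\hat\alpha=\theta_{j+2}$, where $\theta_{N+1}=0$. We let $Y_{j+1}(\chi)$ be its solution. By induction, all $Y_j$ are admissible and converge to their baselines, uniformly in $\chi$. In particular, $\|G\|\le5\tau$.

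\medskip\noindent\emph{Step 5: Removing the signs.} Let $\mathcal R_j$ be the span of the right cells of stage $j$, and let $\mathcal R_j^1$ be its part with $\chi_j=1$. Let $\mathcal W$ be the orthogonal complement of all the $\mathcal R_j^1$. By Step 4, the compression of $e^G$ to $\mathcal W$ is a direct sum of three kinds of blocks. The first are the blocks $C^{\mathrm L}\oplus C^{\mathrm R}$ for $\chi_j\ne1$. For $j=N$ these are the exponentials of the two cells, since $\beta=0$. The second are the left baths with $\chi_j=1$, on which the compression is diagonal and the same for every root coordinate. The third is the left root of stage 1 at $\chi_1=1$.

The block $C^{\mathrm R}$ does not depend on $\chi_j$. Use the same block at $\chi_j=1$ to extend the compression to a block diagonal matrix, $\Sigma_*$, on the whole space. By the argument of Step 3, $\Sigma_*$ commutes with every $D$. So
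\[
e^{DGD}=\Sigma_*+\sum_{j=1}^NDX_jD,
\]
where $X_j$ consists of the blocks of $e^G-\Sigma_*$ between $\mathcal R_j^1$ and $\mathcal W\oplus\mathcal R_1^1\oplus\cdots\oplus\mathcal R_j^1$. A component of $G$ that meets $\mathcal R_j^1$ meets $\mathcal W$ only in cells of stages before $j$ or in the left root of stage 1. So $DX_jD$ does not depend on $w_{j+1},\ldots,w_N$, and it depends on $w_j$ only through the direction $\bar w_j$ in $\mathcal R_j$.

Condition on $w_1,\ldots,w_{j-1}$. The matrix $\Sigma_*+\sum_{i<j}DX_iD$ is block diagonal between $\mathcal R_j$ and its complement, and it acts as the identity on the factor $\R^{\mathcal I_j}$ of $\mathcal R_j$. Lemma \ref{lem:hide} therefore applies to the perturbation $DX_jD$, with $\rho\lesssim m_1\cdots m_{j-1}$. Its norm condition holds because $e^G$ and $\Sigma_*$ are within $0.06$ of $I$, and each partial sum of the $X_i$ is a compression of their difference.

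Applying the lemma for $j=N,\ldots,2$ gives condition $(i)$ of Lemma \ref{lem:fano}, with $\Sigma_v=\Sigma_*+DX_1D$ and $X_1$ of bounded rank. The link at stage 1 is $\tau K_1D_v$, and $u_1'K_1D_v=\bar v'$. So condition $(ii)$ holds with $\theta=\tau$. $\square$

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:rate}.} Let $\theta=c_0s\lambda$ and $G_v=\theta\bar v\bar v'+xI$ for $v\in\{\pm1\}^n$, where $x\in[-\theta,0]$ gives $e^{G_v}$ unit diagonal. For small $c_0$ these matrices belong to $\mathcal C(s,0)$. On the set of sign vectors in the proof of Lemma \ref{lem:fano}, the $G_v$ are separated by at least $3\theta/4$. The Kullback--Leibler divergences are $\lesssim T\theta^2\le c_0^2n$. Fano's inequality gives the result for small $c_0$ and large $n_0$. $\square$

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:links}.} Let $g=f^{-1}$. In the algorithm, replace $\log$ by $f$, $\exp$ by $g$, and $\tr e^H$ by the trace of an antiderivative of $g$. Restrict the eigenvalues of $H$ to $f([1/(2M),2M])$, and replace the factor $2M$ in the penalty by the Lipschitz constant of $g$ from (\ref{eq:first}). The objective is strongly convex because $g'>0$. The proof of Theorem \ref{thm:upper} uses only this and (\ref{eq:first})--(\ref{eq:second}).

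For the lower bounds, choose $\tau$ so small that $g$ is analytic on $|z|\le7\tau$ and $|g-1|\le\min\{0.05,1-1/M\}$ on $[-5\tau,5\tau]$. Replace $e^z$ by $g(z)$, and let $\Lambda=f(2I-\Delta)$ in Lemma \ref{lem:fano}. The only further property of the exponential that was used is that it is not rational, in Lemmas \ref{lem:cancel} and \ref{lem:cell}. $\square$

\end{document}
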